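# On the complexity of feedback equilibria in aggregative games, with applications to electric vehicle charging

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study deterministic finite horizon aggregative games whose players observe past play. In the charging game of $N$ electric vehicles with linear price, the exact open loop Nash equilibrium solves a convex quadratic program. We show that feedback (subgame perfect) equilibria meet a computational barrier at the mean field accuracy. With unit price slope and energy demands at most one, an $\varepsilon$-equilibrium with $\varepsilon=1/N$ is computable in polynomial time for every horizon. For an absolute constant $c>0$, finding one with $\varepsilon=c/N$ is PSPACE-complete, even if each vehicle is available in only two, possibly non consecutive, slots. We further construct games with a two dimensional aggregate, a nearly linear price depending on $N$, and $O(\log\log N)$ stages, whose unique feedback equilibrium stays at constant distance from the open loop and mean field equilibria. For such prices and a polynomial horizon, predicting the mean action to constant accuracy is PSPACE-hard.

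## I. INTRODUCTION

Electricity markets bring together many self interested agents who interact through a common price. Mean field game theory [2], [3] makes such systems tractable by neglecting the influence of each agent on that price. For the charging of plug-in electric vehicles (PEVs), it leads to decentralized schemes that fill the overnight demand valley and are $\varepsilon$-Nash with $\varepsilon=O(1/N)$ [4], [5], [6].

Paccagnan, Kamgarpour and Lygeros [1] argued that deterministic games can be handled without this approximation. They used monotonicity to obtain a unique exact equilibrium for finite $N$, together with a decentralized algorithm that finds it. Their equilibria are open loop: each agent commits to a whole schedule in advance. A vehicle can, however, revise its schedule after seeing what the others did, and the matching notion is the feedback, or subgame perfect, equilibrium [7]. We ask whether the mean field approximation can still be dispensed with.

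Feedback equilibria of constrained games are usually approached by local numerical methods [8]. Their convergence to the mean field limit is known for diffusion models [9], [10]. Without noise it can fail, for instance through punishment strategies [11], [12]. Hardness results exist for multilevel linear programs, whose objectives are arbitrary [13], and for sequential congestion games, whose choices are discrete [14]. They do not cover the charging game, which has convex strategy sets and a strictly convex potential.

We prove three results.

1. In the charging game with linear price and arbitrary availability patterns, the accuracy $1/N$ is attainable in polynomial time, while improving it by a sufficiently large constant factor is PSPACE-complete.
2. With a slightly nonlinear two dimensional price, a strongly monotone game can have a single feedback equilibrium that is far from the mean field one. No selection rule can then reconcile the two.
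3. For such prices, even the mean action of an exact feedback equilibrium is PSPACE-hard to predict.

Section II states the model and the results. Section III gives the algorithms and Section IV the hardness proof for PEVs. Section V treats the mean action, and Section VI concludes.

*Notation.* Subscripts index players and superscripts index stages. We write $s_+=\max(s,0)$, and $\mathbb E$ denotes expectation. The NAND of a single bit is its negation.

## II. AGGREGATIVE GAMES WITH FEEDBACK

### A. Game formulation

Player $i=1,\dots,N$ selects $x_i=(x_i^1,\dots,x_i^T)$ in a nonempty polytope $K_i\subset(\mathbb R^m)^T$ and pays

$$J_i=\sum_{t=1}^T\Big((x_i^t)^\top Qx_i^t+g_t(z^t)^\top x_i^t\Big),\qquad z^t=\frac1N\sum_{j=1}^Nx_j^t,\tag{1}$$

with $Q\succeq0$. This is the game of [1], written stage by stage. An *open loop equilibrium* is a Nash equilibrium of the game in which the vectors $x_i$ are chosen at once. In a *mean field equilibrium*, each $x_i$ minimizes (1) with $z$ held fixed.

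In the feedback game, the actions $x_i^t$ are chosen simultaneously at stage $t$, subject to being extendable to a point of $K_i$. Players observe all earlier actions and may randomize. We also allow a payoff irrelevant public random signal before each stage. Our algorithms do not use it, and our lower bounds hold with or without it.

**Definition 1 (Feedback equilibrium):** A strategy profile is an $\varepsilon$-*feedback equilibrium* if, after every history, no player can lower its expected cost by more than $\varepsilon$ by changing its strategy. When $\varepsilon=0$ we call it a *feedback equilibrium*.

The *charging game* [1], [4], [5] has $m=1$, $Q=0$, $g_t(z)=d_t+z$ and

$$K_i=\Big\{x:\ 0\le x^t\le\bar x_i^t,\ \sum_tx^t=e_i\Big\},\qquad 0\le e_i\le1.$$

Here $d_t$ is the inflexible demand, $e_i$ is the energy demand of vehicle $i$, and $\bar x_i^t=0$ when the vehicle is unavailable. The open loop equilibrium minimizes $N\|d+z\|^2+\frac1N\sum_i\|x_i\|^2$.

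**Definition 2 (Problem $\mathcal F(\varepsilon)$):** The input is a charging game whose data are written in unary over a common denominator. The output is a number within $1/50$ of $\mathbb Ex_1^1$ in some $\varepsilon$-feedback equilibrium.

We call such a problem PSPACE-hard if one call to any solver decides a PSPACE-complete language after a polynomial time reduction. It is PSPACE-complete if it is also solvable in polynomial space.

### B. Tools

We use the following known results.

- **(T1)** A finite horizon game with observed actions, continuous costs, compact action sets depending continuously on the history, and public signals has a subgame perfect equilibrium [15], [16, Proposition 3]. This covers (1).
- **(T2)** Rational convex quadratic programs are solvable in polynomial time [17].
- **(T3)** Deciding the truth of a quantified Boolean formula is PSPACE-complete [18].
- **(T4)** There is a constant $k$ such that, for every perfect square $M$, one can construct in polynomial time a $k$-regular multigraph on $M$ vertices whose normalized adjacency matrix has norm at most $10^{-3}$ on vectors with zero sum. A fixed power of the lazy Gabber–Galil graph will do [19, Section 8].

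By Chebyshev's inequality, (T4) has the following consequence. For any vertex set $S$, at all but $M/100$ vertices the fraction of neighbours in $S$ is within $1/100$ of $|S|/M$.

### C. Main results

**Theorem 1 (The $1/N$ barrier):** There is an absolute constant $c>0$ such that the following hold.

(i) Every charging game has a pure $(1/N)$-feedback equilibrium whose actions at any rational history are computable in polynomial time.

(ii) $\mathcal F(c/N)$ is PSPACE-complete. It is hard already when each vehicle is available in exactly two, not necessarily consecutive, slots and has no rate limit in them.

**Definition 3 (Nearly linear game):** Let $q\ge2$ be an integer. A game (1) is $q$-*nearly linear* if $m=2$, all action coordinates lie in $[-1,1]$, and $g_t(z)=d_t+z$, except that $g_T$ has an additional term $(0,h(z_1))$. The function $h$ is a sinusoid whose derivatives of orders $0,\dots,q$ are bounded by $N^{-q}$.

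For $N>3$ such a game has a unique open loop equilibrium. Indeed, the affine part of the operator $(\nabla_{x_i}J_i)_{i=1}^N$ is strongly monotone with modulus $1/N$, and the remainder is Lipschitz with constant at most $3N^{-q}<1/N$. The variational inequality argument of [1] therefore applies.

**Theorem 2 (A unique equilibrium far from the mean field):** For every $q\ge2$ and all sufficiently large $N$, there is a $q$-nearly linear game with $T=\lceil\log_2\log_2N\rceil+2q$ that has exactly one feedback equilibrium. This equilibrium is pure, and the second coordinate of $z^1$ equals $2^{-30}$. In the open loop equilibrium, and in every mean field equilibrium, that coordinate equals $0$.

**Theorem 3 (Hardness of the mean action):** There is an absolute constant $c'>0$ such that, for every fixed $q\ge2$, the following problem is PSPACE-hard. Given a $q$-nearly linear game and a stage $t$, approximate $\mathbb Ez^t$ in some feedback equilibrium, with public signals allowed, to within $c'$.

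## III. ALGORITHMS

In Sections III and IV we multiply prices and costs by $N$. The price in slot $t$ becomes $P_t=D_t+\sum_ix_i^t$ with $D_t=Nd_t$, and the tolerances $1/N$ and $c/N$ become $1$ and $c$.

### A. Replanning the mean field solution

At any history, call a feasible profile of remaining schedules a *plan* if it minimizes the sum of the squared remaining prices. All plans have the same price vector $P$. By first order optimality, each schedule in a plan minimizes its owner's bill at the fixed prices $P$.

**Lemma 1:** If one vehicle's remaining demand increases by $a\ge0$ and remains feasible, then every planned price increases by an amount in $[0,a]$.

*Proof:* Let $(x,P)$ and $(y,P')$ be the old and new plans and prices, and suppose that $S=\{t:P'_t<P_t\}$ is nonempty. Some vehicle $j$ charges less in $S$ under $y$ than under $x$. Its demand has not decreased, so there are $s\in S$ and $t\notin S$ with $y_j^s<x_j^s$ and $y_j^t>x_j^t$. Optimality of its two schedules gives $P_s\le P_t$ and $P'_t\le P'_s$. Hence

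$$P_t\le P'_t\le P'_s<P_s\le P_t,$$

a contradiction. Thus $P'\ge P$, and the entries of $P'-P$ sum to $a$. ∎

*Proof of Theorem 1(i):* At each history, every vehicle plays the first step of the plan of minimum norm. This is computable in polynomial time by (T2).

Fix a history with planned prices $P$. Let $r\le1$ be the remaining demand of vehicle $i$, and let $V$ be its smallest bill at prices $P$. The first step of a plan, followed by any plan for the next history, is again a plan. So if nobody deviates, vehicle $i$ pays $V$.

Suppose it charges $u_s$ in slot $s$, when the current plan prescribes $\hat u_s$. By Lemma 1, each later planned price falls by at most $(u_s-\hat u_s)_+\le u_s$. The realized price in slot $t$ is therefore at least

$$P_t-\sum_{s<t}u_s+u_t-\hat u_t\ \ge\ P_t-r,$$

since $\hat u_t\le r-\sum_{s<t}u_s$. Any sequence of deviations thus costs at least $V-r^2\ge V-1$. ∎

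### B. An algorithm in polynomial space

**Proposition 1:** For every fixed $c>0$, $\mathcal F(c/N)$ is solvable in polynomial space.

*Proof:* Take an inverse polynomial mesh $\gamma$ dividing all $e_i$ and $\bar x_i^t$, and restrict charges to multiples of $\gamma$. Each vehicle then has polynomially many actions per slot.

Define a strategy by backward recursion. At each history, take the lexicographically first $\gamma$-Nash equilibrium of the current stage whose probabilities have a prescribed polynomial number of bits. One exists by Nash's theorem and rounding. Expected costs have polynomial length and are computed by cycling through the action profiles. The recursion has depth $T$, so it uses polynomial space. The result is a $T\gamma$-feedback equilibrium of the finite game.

To extend it to the original game, round each vehicle's cumulative charge down to a multiple of $\gamma$. This maps feasible histories to feasible grid histories and changes each action by less than $\gamma$. A vehicle instructed to charge $\hat u$ at the rounded history charges the minimum of $\hat u$ and its remaining demand. Its rounded action is then exactly $\hat u$.

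Rounding changes every bill, with or without deviations, by $O(T\gamma(\|D\|_\infty+N))$. A sufficiently small inverse polynomial $\gamma$ therefore gives tolerance $c$. ∎

## IV. HARDNESS OF CHARGING A FLEET OF PEVS

We first build logic elements from vehicles. At constant tolerance, each element may err with a small constant probability that depends on the history. We then give a reduction that withstands these errors.

### A. Circuits made of vehicles

**Definition 4 (Voting circuit):** A voting circuit is a finite sequence of *nodes*. Each node is either a *gate*, with one or two earlier nodes as inputs, or a *voter*, whose single input is a later node called its *judge*. Its *fan-out* is the largest number of times a node serves as an input.

**Lemma 2:** For all $\Delta\ge1$ and $\delta>0$ there is $\varepsilon>0$ with the following property. A voting circuit of fan-out at most $\Delta$ can be converted in polynomial time into a charging game with two slots per vehicle. In this game the nodes take turns, in their order, and receive values in $\{0,1,\bot\}$ determined by the actions. In every $\varepsilon$-feedback equilibrium of the rescaled game, conditionally on any history at the start of a node's turn:

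(a) the node has value $\bot$ with probability at most $\delta$;

(b) a gate whose inputs lie in $\{0,1\}$ equals their NAND with probability at least $1-\delta$;

(c) if, after every action giving a voter the value $1$, its judge equals $b\in\{0,1\}$ with probability at least $3/4$, then the voter equals $1-b$ with probability at least $1-\delta$.

The construction uses the fact, familiar from entry deterrence [20], that a follower's constraint can make a leader's cost nonconvex.

*Proof:* We choose small rational constants $r\le1/256$, then $\eta$, then $\varepsilon$. Constants in $O(\cdot)$ depend only on $\Delta$. The symbol $o(1)$ denotes a quantity that vanishes as $\varepsilon\to0$ for fixed $r,\eta$, uniformly over circuits and histories.

*Construction.* Place a *wire* on each input connection. Its *source* is the input node and its *target* is the reading node. Nodes and wires are called *switches*. Order them by inserting the wires entering a gate immediately before that gate, as part of its turn. The wires entering voters come last.

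Each switch $v$ has three slots $A_v,B_v,C_v$ and two vehicles of demand $1$. Its *leader* is available in $A_v,B_v$ and its *follower* in $B_v,C_v$.

Each wire $y$ has two more vehicles, called *links*. One has demand $4\eta$ and is available in $B_y$ and the $B$ slot of the source. The other has demand $\eta$ and is available in $B_y$ and the $B$ slot of the target.

In time, the $A$ slots come first, in the order of the switches. They are followed by the $B$ slots of nodes, the $B$ slots of wires, and the $C$ slots. The inflexible demands are

$$D_{A_v}=o_v+\tfrac74-\theta_v,\qquad D_{B_v}=o_v-1,\qquad D_{C_v}=o_v+\tfrac{63}{32}.$$

For a wire, $o_v=1/32$ and $\theta_v=32\eta$. For a node, $o_v=0$ and $\theta_v=3W_v+6\eta$, where $W_v=O(\eta)$ is the total demand of the links available in $B_v$. Adding a common constant makes $D$ positive without affecting incentives.

Let $\xi_v$ be the energy that the leader leaves for $B_v$. The value of $v$ is $0$ if $|\xi_v-15/16|\le r$, it is $1$ if $\xi_v\ge1-r$, and it is $\bot$ otherwise.

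*Followers.* Let $w$ be the energy charged by links in $B_v$, and let $\bar w$ be its conditional mean at the start of that slot. A follower charging $f$ in $B_v$ has expected bill

$$2f^2+\big(\xi_v+\bar w-4-\tfrac{31}{32}\big)f+\text{const}.$$

Its optimum is $f^*=1-\frac14(\xi_v+\bar w-\frac{31}{32})_+$, and $\varepsilon$-optimality gives $2\,\mathbb E(f-f^*)^2\le\varepsilon$. The conditional expected price in $B_v$ is therefore

$$o_v+\psi(\xi_v+\bar w)+o(1),\qquad \psi(s)=s-\tfrac14\big(s-\tfrac{31}{32}\big)_+.\tag{2}$$

*Links.* Consider a link joining a node and a wire whose values are in $\{0,1\}$. Whatever the link does, its two expected prices equal the respective numbers $o_v+\psi(\xi_v)$ up to $O(\eta)+o(1)$. Up to an error $r$, these numbers are as follows.

| | value $0$ | value $1$ |
|---|---|---|
| node | $120/128$ | $127/128$ |
| wire | $124/128$ | $131/128$ |

They differ by at least $1/64$. Compare the link's strategy with charging everything in the cheaper slot. Since its demand is $O(\eta)$, its expected charge in the dearer slot is $O(\eta^2)+o(1)$. Up to this error, we obtain the following rule.

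**(L)** A link charges in the wire's slot if the node has value $1$ and the wire has value $0$. Otherwise it charges in the node's slot.

*Leaders.* By (2), the expected bill of a leader choosing $\xi$ is, up to an additive constant, $\phi(\xi)+O(\eta)+o(1)$, where

$$\phi(\xi)=\xi^2-\tfrac{15}4\xi+\xi\psi(\xi).$$

On $[0,31/32]$ we have $\phi(\xi)=2(\xi-\frac{15}{16})^2-\frac{225}{128}$. On $[31/32,1]$ the function decreases strictly to $\phi(1)=-\frac{225}{128}$. Its minimizers are thus exactly $15/16$ and $1$.

For $\eta$ small relative to $r$, every action of value $\bot$ loses a fixed positive amount. Hence, at every history, each switch takes the value $\bot$ with probability $o(1)$. This proves (a).

Near the two minimizers, $\psi$ is affine with slopes $1$ and $3/4$. Up to the same additive constant and an error $O(r\eta)+o(1)$, the bill is

$$\phi(\xi)+\tfrac{15}{16}(\theta_v+\mathbb E_0w)\quad\text{for value }0,\qquad \phi(\xi)+\theta_v+\tfrac34\mathbb E_1w\quad\text{for value }1.$$

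Here $\mathbb E_b$ is the expectation after the action of value $b$ under consideration. Set

$$G=\tfrac1{16}\theta_v+\tfrac34\mathbb E_1w-\tfrac{15}{16}\mathbb E_0w.$$

Suppose $G\ge\eta/8$ for all pairs of such actions. For $r$ small, every action of value $1$ then loses at least $\eta/16$ against $\xi=15/16$. So the value is $0$ with probability $1-o(1)$. Likewise, if always $G\le-\eta/8$, the value is $1$ with probability $1-o(1)$. We now evaluate $G$ using (L), omitting errors $O(\eta^2)+o(1)$.

For a wire, $\mathbb E_1w=0$. If its source is $0$, then $\mathbb E_0w\le\eta$ and $G\ge17\eta/16$. If its source is $1$, then $\mathbb E_0w\ge4\eta$ and $G\le-7\eta/4$. Thus a wire copies a source in $\{0,1\}$ with probability $1-o(1)$.

Now take a voter, or a gate whose incoming wires are in $\{0,1\}$. Then $\mathbb E_0w=W_v$. After value $1$, its outgoing wires equal $1$ with probability $1-o(1)$. So $\mathbb E_1w=W_v-\eta n_0$, where $n_0$ is the expected number of incoming wires of value $0$. Consequently

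$$G=\tfrac34\eta\big(\tfrac12-n_0\big).$$

For a gate, $n_0$ is a known integer, and (b) follows. For a voter, the incoming wire copies the judge. The hypothesis of (c) gives $n_0\ge3/4-o(1)$ when $b=0$, and $n_0\le1/4+o(1)$ when $b=1$. This proves (c). ∎

### B. Reduction from quantified Boolean formulas

We protect the gates by computing on bundles of bits, following von Neumann [21] and Pippenger [22]. The quantified variables also need protection. Each is chosen by a committee whose members vote in sequence, which produces a bandwagon effect similar to that of [23].

*Proof of Theorem 1(ii):* Membership is Proposition 1. For hardness, let

$$\Phi=\mathsf Q_1b_1\cdots\mathsf Q_nb_n\ \varphi(b),$$

with $\varphi$ a NAND circuit. We may assume that $\mathsf Q_1=\exists$ and that $b_1$ does not occur in $\varphi$. Put $\varphi_l=\varphi$ if $\mathsf Q_l=\exists$, and $\varphi_l=\neg\varphi$ otherwise. Let $M$ be the least power of $4$ exceeding a sufficiently large constant times the size of $\Phi$.

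*Bundles and layers.* A *bundle* is a list of nodes. It *carries* $b\in\{0,1\}$ if at least $70\%$ of its nodes have value $b$.

A *layer* reads one or two bundles of equal size, indexed by the vertices of the graph in (T4). Its output $j$ is a fixed Boolean function of the bits at the neighbours of $j$. We use four kinds of layer.

- A *copy* layer takes the majority.
- A *shrinking* layer does the same for only the first quarter of the indices.
- A *NAND* layer takes the NAND of the two majorities.
- A *test* layer outputs $1$ when at least $92.5\%$ of the bits read are $1$.

Each output is computed by its own *unit* of at most $s$ consecutive gates, where $s$ is an absolute constant. A unit reads each bit once, through a one-input gate.

Say that a gate *fails* if its value is $\bot$, or if its inputs are in $\{0,1\}$ and its value is not their NAND. A unit without failures computes its function, with each $\bot$ among its inputs replaced by some bit. A layer is *good* if at most a tenth of its units contain a failure. By (T4), good layers behave as follows.

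- Copy and shrinking layers preserve a carried bit.
- A NAND layer's output carries $1$ if either input carries $0$. It carries $0$ if both inputs carry $1$.
- A test layer's output carries $1$ if its input has at least $95\%$ ones. It carries $0$ if its input has at least $10\%$ zeros.

Indeed, the exceptional vertices and the failed units together affect at most $18\%$ of the outputs.

*The circuit.* Begin with $n$ *committees*, each a bundle of $M$ voters. Then use layers to evaluate $\varphi$ and $\neg\varphi$ on the committees. For each $l$, apply a test layer directly to committee $l$, and take the NAND of the result with the bundle for $\varphi_l$. Make $M$ copies of this bundle and shrink each to a single node. These nodes are the judges of the $M$ voters of committee $l$.

Using copy layers, we arrange that each bundle feeds at most two layers. The circuit has polynomial size and its fan-out $\Delta$ is an absolute constant.

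Choose $\delta$ with $2(s\delta)^{1/50}\le10^{-3}$, and let $c$ be the tolerance given by Lemma 2. Fix any $c$-feedback equilibrium of the resulting rescaled game. A union bound over subsets gives the following estimate.

**(U)** If each of $p$ successive events has conditional probability at most $s\delta$ given the past, then at least $p/50$ of them occur with probability at most $2^p(s\delta)^{p/50}\le1000^{-p}$.

In particular, a layer with $p$ outputs is good except with probability $1000^{-p}$. Fix a voter of committee $l$ and any history at the end of the voting. With probability at least $0.98$, all layers with $M$ outputs and all shrinking layers leading to its judge are good. In that event:

- **(J1)** The judge is $1$ if committee $l$ has at least $10\%$ zeros.
- **(J2)** The judge is $1$ if all committees carry bits and these make $\varphi_l$ false.
- **(J3)** The judge is $0$ if all committees carry bits, these make $\varphi_l$ true, and committee $l$ has at least $95\%$ ones.

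*The committees play optimally.* Let $\mathrm{val}(b_1,\dots,b_l)$ be the truth value of $\Phi$ with its first $l$ variables fixed. Given $b_1,\dots,b_{l-1}$, say that *$1$ wins* if $\mathrm{val}(b_1,\dots,b_{l-1},1)$ is true and $\mathsf Q_l=\exists$, or false and $\mathsf Q_l=\forall$. Let $b_l^*=1$ if $1$ wins, and $b_l^*=0$ otherwise. Appending $b_l^*$ does not change $\mathrm{val}$.

We claim the following. At any history at the start of committee $l$ where the earlier committees carry $b_1,\dots,b_{l-1}$, committee $l$ carries $b_l^*$ with probability at least $1-1/(100n)$.

We use backward induction on $l$. The claim for later committees has this consequence: once committees $1,\dots,l$ carry $b_1,\dots,b_l$, with probability at least $0.99$ all committees carry bits, and $\varphi$ takes the value $\mathrm{val}(b_1,\dots,b_l)$ on them.

*Case 1: $1$ wins.* Let $Z_j$ count the votes different from $1$ among the first $j$ votes of the committee. Say that play is *on track* at $j$ if $Z_j\le(M+j)/50$. We show by backward induction on $j$ that, if play is on track at $j-1$, voter $j$ votes $1$ with probability at least $1-\delta$.

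Suppose it votes $1$, so that play is on track at $j$. To leave the track first at $j+p$, more than $p/50$ of the next $p$ voters must vote differently from $1$ while on track. By the induction hypothesis and (U), play ever leaves the track with probability at most $\sum_{p\ge1}1000^{-p}<0.002$. Otherwise $Z_M\le0.04M$. By (J3), the judge is then $0$ with overall probability at least $1-0.002-0.01-0.02>3/4$. Lemma 2(c) completes the inner induction.

Starting from $Z_0=0$, leaving the track takes more than $M/50$ votes. The committee therefore carries $1$ except with probability $2\cdot1000^{-M/50}\le1/(100n)$.

*Case 2: $1$ does not win.* Consider a voter preceded in its committee by at most $M/10$ votes different from $0$, and suppose it votes $1$. By Lemma 2(a) and (U), the committee ends with at most $M/5$ values $\bot$, except with probability $1000^{-M}$. It then either has at least $10\%$ zeros or carries $1$.

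By (J1) in the first situation and (J2) in the second, the judge is $1$ with probability greater than $3/4$. By Lemma 2(c), the voter votes $0$ with probability at least $1-\delta$. By (U), the committee ends with at most $M/10$ votes different from $0$, except with probability $1000^{-M}$. This proves the claim.

*Reading the answer.* For $l=1$, the choice $1$ wins exactly when $\Phi$ is true. The two cases show that the first voter takes the truth value of $\Phi$ with probability at least $1-\delta$.

Number its leader as vehicle $1$, so that $x_1^1=1-\xi$. If $\Phi$ is true, then $\mathbb Ex_1^1\le r+\delta<0.005$. If it is false, then $\mathbb Ex_1^1\ge(1-\delta)(1/16-r)>0.058$. An approximation within $1/50$ distinguishes the two cases. The rescaled data are bounded multiples of a fixed rational, so the unary encoding has polynomial length. By (T3), $\mathcal F(c/N)$ is PSPACE-hard. ∎

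**Remark 1:** Linearity of the price is not essential. Suppose the price is $p(d_t+z^t)$. If $p$ is nondecreasing and $L$-Lipschitz on the relevant range, the proof of Theorem 1(i) gives tolerance $L/N$.

For hardness, suppose $p'(d^*)>0$ at a rational $d^*$, and take $d_t=d^*+D_t/N$. The rescaled loads $P_t$ in our construction are bounded, and

$$N\big(p(d^*+P_t/N)-p(d^*)\big)-p'(d^*)P_t\to0$$

uniformly as $N\to\infty$. Hardness thus holds at tolerance $c\,p'(d^*)/(2N)$. This covers the price $p(y)=0.15y^{1.5}$ of [1], [4].

**Remark 2:** The hard instances have a long horizon and few flexible vehicles in each slot. The rescaled game does not depend on $N$, so idle vehicles may be added freely. The answer is encoded in the action of one vehicle. The next section transfers it to the population mean.

## V. THE MEAN ACTION OF A LARGE POPULATION

### A. A unique equilibrium far from the mean field

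A player's action depends on the derivative of its continuation cost. Backward induction can therefore differentiate a small oscillation repeatedly and amplify it. A related instability is known for the Hamilton–Jacobi systems of deterministic differential games [24]. We use players with opposite exposures to a price, which keeps the equilibrium unique throughout the amplification.

*Proof of Theorem 2:* Let $\tau=\lceil\log_2\log_2N\rceil$, $T=\tau+2q$, $Q=\mathrm{diag}(0,2)$ and $d=0$.

*Players.* For $t<T$, cohort $t$ has $n_t=2\lceil N2^{-t-3}\rceil$ players. Half of them have sign $\sigma_i=1$ and half have $\sigma_i=-1$. For large $N$ the cohorts contain at most $N/2$ players, and the others have $K_i=\{0\}$. Put $\nu_t=n_t/N\ge2^{-t-2}$.

The set $K_i$ of a member of cohort $t$ is the segment

$$x_i^t=(u_i,\sigma_iu_i),\qquad x_i^{t+1}=(-\beta_tu_i,\sigma_i),\qquad u_i\in[-1,1],$$

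with all other entries zero. Let $U_t=\sum u_i$ and $Y_t=\sum\sigma_iu_i$, summed over cohort $t$, and set $U_0=U_T=Y_T=0$. Then

$$Nz^t=(U_t-\beta_{t-1}U_{t-1},\,Y_t).$$

*Parameters.* Define $\log_2\omega_t=2^{t+2}+t+6$ for $t\le\tau$, and $\omega_{t+1}=2^{t+5}\omega_t$ for $t\ge\tau$. Then $\omega_1=2^{15}$, $\omega_\tau\ge N^4$, and

$$2^{t+5}\omega_t\le\omega_{t+1}\le2^{-t-5}\omega_t^2.\tag{3}$$

Put $\rho_t=\omega_t/\omega_{t+1}$ for $t<T$, $\rho_T=0$ and $\beta_{T-1}=1$. For $t=T-1,\dots,1$, define

$$\kappa_t=1+\beta_t(\beta_t-\rho_{t+1}),\qquad \mu_t=4+\frac{\kappa_t+1}N,$$

$$\beta_{t-1}=\rho_t\,\frac{\mu_t+\nu_t\kappa_t}{\nu_t},\qquad \gamma_t=\frac{\nu_t}{\mu_t+\nu_t}.$$

By induction and (3), we have $1\le\kappa_t\le2$, $4\le\mu_t\le5$, $\rho_t\le\beta_{t-1}\le1$ and $\gamma_t\ge2^{-t-5}$.

Let $a_1=\omega_1^{-2}$ and $a_{t+1}=a_t/(\gamma_t\omega_{t+1})$. With $\chi=\pi/2$, set

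$$F_t(U)=a_t\sin\big(\omega_tU+\chi+(t-1)\pi/2\big).$$

These functions satisfy

$$F_t(U)=-\gamma_tF_{t+1}'(\rho_tU).\tag{4}$$

By (3), $a_t\omega_t^2$ is nonincreasing, so $|F_t'|\le1$ and $|F_t''|\le1$.

Finally, take $h(y)=F_T(-Ny)$. Since $a_{t+1}\le a_t/\omega_t$, we have $a_T\le\omega_\tau^{-2q}$. Also $\omega_T\le N\omega_\tau$ for large $N$. The derivatives of $h$ up to order $q$ are therefore bounded by

$$a_T(N\omega_T)^q\le(N^2/\omega_\tau)^q\le N^{-q}.$$

The game is thus $q$-nearly linear.

*Backward induction.* We show that every subgame starting at stage $t$ has a unique feedback equilibrium. In it, $U_t=\rho_tU_{t-1}$ and the second coordinate of the stage $t$ price is $F_t(U_{t-1})$. This holds at $t=T$ by construction.

Assume it at $t+1$. A member of cohort $t$ then has cost

$$2u_i^2+2+\frac{u_i}N\big(\kappa_tU_t-\beta_{t-1}U_{t-1}+\sigma_iY_t\big)+\sigma_iF_{t+1}(U_t).$$

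Its second derivative in $u_i$ is at least $3$, whatever the others do. Hence nobody randomizes. Its first derivative is

$$\mu_tu_i+\frac1N\big(\kappa_tU_t-\beta_{t-1}U_{t-1}+\sigma_iY_t\big)+\sigma_iF_{t+1}'(U_t).\tag{5}$$

The terms after $\mu_tu_i$ have total absolute value at most $3$, so every best response is interior. An equilibrium exists by convexity and compactness, and (5) vanishes at each one.

Summing (5) over the cohort cancels the terms containing $\sigma_i$ and gives $U_t=\rho_tU_{t-1}$. Multiplying by $\sigma_i$ before summing gives

$$Y_t/N=-\gamma_tF_{t+1}'(U_t)=F_t(U_{t-1}),$$

by (4). Equation (5) then determines every $u_i$, which completes the induction. In particular, $Y_1/N=F_1(0)=2^{-30}$.

*Open loop and mean field play.* In either case, a member of cohort $1$ treats the actions of cohort $2$ as fixed. Its optimum is again interior and satisfies $\mu u_i+b+\sigma_iY_1/N=0$, where $\mu\ge4$ and $b$ are common to the cohort. Multiplying by $\sigma_i$ and summing gives $Y_1=0$. ∎

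**Remark 3:** The example in [12] sustains cooperation by retaliation, alongside an equilibrium that agrees with the mean field one. Here every subgame has a single equilibrium, and a player's decision depends on the past only through the sum $U_{t-1}$. The horizon and the data depend on $N$, so there is no conflict with limit theorems for fixed data.

### B. Hardness of the mean action

*Proof of Theorem 3:* Play the charging game of Section IV in the first coordinate, on which $Q$ vanishes. Follow it by the game of Theorem 2, now with $\chi=0$. The vehicles replace idle players of that game, so it suffices that $N$ be large and at least twice their number.

Fix a rational $\alpha>0$ with $\alpha^2\le c$ and $\omega_1\alpha\le1$. Let $\xi$ be the energy deferred by vehicle $1$, and put $U_0=\alpha(\xi-31/32)$. Require this vehicle to take the action $(-\beta_0U_0,0)$ in the first appended stage. Its strategy set remains a segment, and the combined game is $q$-nearly linear.

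The new parameters are rational and arise from $O(\log\log N)$ arithmetic steps on numbers of logarithmic length. They have polynomial length, so the reduction takes polynomial time. A feedback equilibrium exists by (T1).

The backward induction above applies unchanged, since $|U_0|\le1$. In the first appended stage, the second coordinate of the mean action is therefore $a_1\sin(\omega_1U_0)$. Vehicle $1$ incurs the extra cost

$$\beta_0(\beta_0-\rho_1)U_0^2/N\in[0,c/N],$$

and the other vehicles incur none. Every feedback equilibrium thus restricts to a $(c/N)$-feedback equilibrium of the charging game.

By Section IV, with probability at least $1-\delta$ we have $U_0\ge\alpha/64$ if $\Phi$ is true, and $U_0\le-\alpha/64$ if it is false. Always $|U_0|\le\alpha$, and $\sin y\ge y/2$ on $[0,1]$. So the expectation of $a_1\sin(\omega_1U_0)$ is positive when $\Phi$ is true and negative when it is false. Its absolute value is at least

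$$a_1\omega_1\alpha\Big(\frac{1-\delta}{128}-\delta\Big)>\frac{a_1\omega_1\alpha}{200}=:c'.$$

An approximation within $c'$ therefore decides $\Phi$. ∎

## VI. CONCLUSIONS

In the open loop charging game, monotonicity allows the mean field error to be removed at polynomial cost. Under feedback, the accuracy obtained by replanning the mean field solution is the best achievable in polynomial time, up to an absolute factor, unless P = PSPACE. With nearly linear two dimensional prices, the exact equilibrium can also differ from the mean field one in its mean action, and that mean is PSPACE-hard to predict.

We have not optimized the constants, which are very small. The complexity of the charging game with contiguous plug-in windows, or with a fixed horizon, is not settled here.
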